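# ETH-tight bounds for isomorphic repair of data-graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isomorphic repair of a data-graph rewrites the values at its nodes, keeping the edges, so that a given constraint holds. Abriola, Cifuentes, Martínez, Pardal and Pin showed that the existence of such a repair is NP-complete for a fixed positive Reg-GXPath constraint, and left open what is gained by restricting the shape of the graph. We determine the effect of bounded treewidth when there are infinitely many data values. For every fixed constraint and every fixed $k$, the problem takes polynomial time on graphs of treewidth $k$. Under the Exponential Time Hypothesis (ETH), however, the degree of the polynomial must be $2^{\Omega(k)}$, already for one positive star-free constraint imposed at every node. More generally, we give each constraint a level $(h,w)$, where $h$ counts nested path complements and $w$ measures path intersections. Under ETH, the optimal degree for the hardest constraints of level $(h,w)$ is a tower of $h+1$ twos topped by $\Theta(k^w)$. Without equality comparisons between paths, the problem is fixed-parameter tractable in the treewidth.

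## 1 Introduction

A graph database holds information both in its edges and in the values stored at its nodes. Languages such as Reg-GXPath [16] express constraints that relate the two. When the edges are trusted and the values are not, one may try to restore a constraint by changing values alone.

Abriola et al. [1] arrive at this task through their probabilistic model of unclean data-graphs. Suppose that noise affects only the values, and that the prior is supported on graphs satisfying a constraint $\nu$. Cleaning then requires at least deciding whether some choice of values satisfies $\nu$. They call this problem Isomorphic-repair. They prove it NP-complete for a fixed positive expression, whether imposed at all nodes or at a single origin. They also solve it in polynomial time for fixed positive Core-GXPath expressions at an origin. As other possible sources of tractability in their framework, they mention bounded treewidth, data-trees and DAGs, and they leave these open.

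For a fixed finite set of data values, Courcelle's theorem [6] gives linear time on graphs of bounded treewidth. With infinitely many values, a repair is an arbitrary partition of the nodes, and that theorem does not apply. We show that treewidth still helps, and find by how much. Write $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$.

- **Lower bounds.** For all $h\ge0$ and $w\ge1$, we construct a fixed expression of level $(h,w)$ that, under ETH, requires a polynomial of degree $\exp_{h+1}(\Omega(k^w))$ on graphs of treewidth $k$. This holds for constraints at all nodes and for constraints at an origin. For $h=0$ the expressions are positive.
- **A matching algorithm.** Every fixed expression of level $(h,w)$ can be handled in time $f(k)\,n^{\exp_{h+1}(O(k^w))}$. If it contains no comparison $\langle\alpha=\beta\rangle$, the time is $f(k)\,n^{O(1)}$.
- **Data-trees.** On trees, repair is polynomial for each fixed expression, but under ETH the degree is non-elementary in the size of the expression. Minimum-cost cleaning is NP-hard on trees for a fixed positive expression.

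Thus, under ETH, each of
$$n^{2^{\Theta(k)}},\qquad n^{2^{\Theta(k^2)}},\qquad n^{2^{\Theta(k^3)}},\qquad\dots,\qquad n^{2^{2^{\Theta(k)}}},\qquad\dots$$
is the optimal running time for repairing some fixed constraint, although all these problems lie in NP.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 contain the lower bounds and the algorithm. Section 6 treats trees, and Section 7 lists remaining questions.

## 2 Related Work

Repairs of data-graphs that add or remove nodes and edges are studied in [2, 17]. Barceló and Fontaine [3] use bounded treewidth to obtain tractable cases of consistent query answering over graph databases. For Isomorphic-repair, we know of no bounds beyond those in [1]. From that paper we take the restriction to $n$ fresh values, and the idea of threading a path through all nodes to pass from global to origin semantics.

Bojańczyk and Lasota [5] translate XPath on data trees into class automata, which test a regular property of every class of equal values. Rao [18] shows that partitioning a graph into classes with a fixed monadic second-order (MSO) property is polynomial on bounded treewidth. These results already suggest that repair is polynomial for each fixed treewidth, but they do not identify the optimal degree. Our algorithm uses MSO only in a step that does not affect the degree.

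The closest lower bound is due to Fomin, Golovach, Lokshtanov, Saurabh and Zehavi [8]. Under ETH, graph colouring has no $f(k)\,n^{2^{o(k)}}$ algorithm, where $k$ is the clique-width. The matching algorithms count colour classes of each type [15]; see also [14]. We use this counting technique, together with the idea that few labels can support exponentially many counters. Colouring itself is fixed-parameter tractable in the treewidth. Our bounds hold for treewidth, and they continue beyond a single exponential in the degree.

Our encoding of many names by nested sets follows an idea used by Frick and Grohe [10] for non-elementary bounds in model checking. Foucaud et al. [9] use small separators to show that problems in NP can need a doubly exponential dependence on treewidth. Those two works bound the factor in front of the polynomial, whereas we bound its degree. Our parameter $w$ is a variant of the intersection width of [12].

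## 3 Definitions

Let $\Sigma_e$ be a finite set of edge labels and $\Sigma_n$ a **countably infinite** set of data values. A *data-graph* is a triple $G=(V,L,D)$, where $V$ is finite, $L:V\times V\to\mathcal P(\Sigma_e)$ and $D:V\to\Sigma_n$. We put $n=|V|$. Treewidth and pathwidth refer to the underlying undirected graph.

The path and node expressions of Reg-GXPath are
$$\alpha,\beta::=\epsilon\mid \_\mid a\mid a^-\mid[\varphi]\mid\alpha.\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid\overline\alpha\mid\alpha^{i,j},$$
$$\varphi,\psi::=\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\langle\alpha\rangle\mid c^=\mid c^{\ne}\mid\langle\alpha=\beta\rangle\mid\langle\alpha\ne\beta\rangle,$$
where $a\in\Sigma_e$ and $c\in\Sigma_n$.

Path expressions denote binary relations on $V$. The atomic ones denote, in order, the identity, all edges, the $a$-edges, their reversals, and the identity on nodes satisfying $\varphi$. The operations are composition, union, intersection, reflexive transitive closure, complement in $V\times V$, and the union of the powers from $i$ to $j$. We write $\alpha(x)$ for the set of $\alpha$-successors of $x$, and $\alpha(X)=\bigcup_{x\in X}\alpha(x)$.

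A node $x$ satisfies $\langle\alpha\rangle$ if $\alpha(x)\neq\emptyset$. It satisfies $c^=$ if $D(x)=c$, and $c^{\ne}$ otherwise. It satisfies the *comparison* $\langle\alpha=\beta\rangle$ if $D(y)=D(z)$ for some $y\in\alpha(x)$ and $z\in\beta(x)$. The comparison $\langle\alpha\ne\beta\rangle$ is defined in the same way with $D(y)\ne D(z)$. An expression is *positive* if it uses neither $\neg$ nor path complement.

Fix a node expression $\nu$. Under *global semantics*, a *repair* of $G$ is a map $D':V\to\Sigma_n$ such that every node of $(V,L,D')$ satisfies $\nu$. Under *origin semantics*, only a given node $o$ must satisfy $\nu$.

> **Problem:** Isomorphic-repair$(\nu)$
>
> **Input:** A data-graph $G$, with a node $o$ under origin semantics.
>
> **Output:** Whether $G$ has a repair.

Path constraints are included, since $\alpha$ holds for all pairs exactly when $\neg\langle\overline\alpha\rangle$ holds at all nodes. The observed values play no role in this problem, so we measure time in terms of $n$.

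**Definition (Level).** Levels are pairs of integers, ordered lexicographically.

- The expressions $\epsilon$, $\_$, $a$, $a^-$ and $[\varphi]$ have level $(0,1)$.
- Composition and union take the maximum of the two levels. The expressions $\alpha^*$ and $\alpha^{i,j}$ have the level of $\alpha$.
- If $\alpha$ and $\beta$ have levels $(0,w)$ and $(0,w')$, then $\alpha\cap\beta$ has level $(0,w+w')$. In all other cases intersection takes the maximum.
- If $\alpha$ has level $(h,w)$, then $\overline\alpha$ has level $(h+1,w)$.

The level of a node expression is the largest level of $\alpha$ or $\beta$ over all its subexpressions $\langle\alpha=\beta\rangle$. It is $(0,1)$ if there are none.

ETH states that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. By [13], it implies that, for some $\gamma>0$, 3-colourability of $N$-vertex graphs cannot be decided in time $O(3^{2\gamma N})$. Whenever we assume ETH, $\gamma$ denotes this constant.

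## 4 Lower bounds for isomorphic repair

**Theorem 1.** *For all $h\ge0$ and $w\ge1$, there are a finite $\Sigma_e$ and node expressions $\varphi_{h,w}$ and $\varphi^o_{h,w}$ of level $(h,w)$ with the following property. Assume ETH, let $k$ be sufficiently large, and put $e=\exp_{h+1}(\lfloor k^w/4\rfloor)$. Then neither of these problems can be solved in time $O(n^e)$:*

1. *Isomorphic-repair$(\varphi_{h,w})$ under global semantics, on DAGs that become trees after deleting at most $k$ nodes;*
2. *Isomorphic-repair$(\varphi^o_{h,w})$ under origin semantics, on data-graphs of pathwidth at most $k+h+8$.*

*The expression $\varphi_{h,w}$ has no Kleene star, and $\varphi^o_{h,w}$ has one. Both are positive if $h=0$, and neither uses $\cap$ if $w=1$.*

The proof has three ingredients. A positive constraint can force many values to be distinct. The Venn diagram of $O(m)$ sets of values can store $2^m$ numbers. Finally, $k$ shared nodes suffice to address $\exp_h(\Omega(k^w))$ sets.

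All trees below have edges directed from parent to child. An *$a$-child* is a child reached by an edge labelled $a$.

### 4.1 Forcing distinct values

A *ladder of height $t$* consists of a path $p_0,\dots,p_t$ of $\mathsf{nx}$-edges with leaves attached. Its *head* $p_0$ has $t$ $\mathsf{el}$-children. For $1\le\ell\le t$, the node $p_\ell$ has $t-\ell$ $\mathsf{cp}$-children. Put $\mathit{mem}=\mathsf{el}\cup\mathsf{cp}$ and
$$\chi=\langle\epsilon=\mathsf{nx}^-.\mathit{mem}\rangle\ \vee\ \big(\langle\epsilon\ne\mathsf{cp}^-\rangle\wedge\langle\epsilon=\mathsf{cp}^-.\mathsf{nx}^-.\mathit{mem}\rangle\big).$$

**Lemma 2.** *If $\chi$ holds at all $\mathsf{nx}$-children and $\mathsf{cp}$-children of a ladder, then its $\mathsf{el}$-children have pairwise distinct values. Conversely, given distinct values on the $\mathsf{el}$-children, one can satisfy $\chi$ at all $\mathsf{nx}$-children and $\mathsf{cp}$-children using only those values.*

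*Proof.* Let $Q_\ell=D(\mathit{mem}(p_\ell))$. For $\ell\geq1$, the expression $\chi$ at $p_\ell$ says that $D(p_\ell)\in Q_{\ell-1}$. At the $\mathsf{cp}$-children of $p_\ell$, it says that $Q_\ell\subseteq Q_{\ell-1}\setminus\{D(p_\ell)\}$. Hence $Q_0\supsetneq Q_1\supsetneq\dots\supsetneq Q_t$, so $|Q_0|\ge t$.

Conversely, given distinct $d_1,\dots,d_t$, assign $d_\ell$ to $p_\ell$ and $d_{\ell+1},\dots,d_t$ to its $\mathsf{cp}$-children. ∎

Ladders also show how far the bound of $n$ fresh values from [1] can be lowered in the positive fragment.

**Observation 3.** *For a fixed positive $\nu$, every repairable data-graph has a repair with $O(\sqrt n)$ distinct values. For some fixed positive $\nu$ under global semantics, this is optimal even on trees.*

*Proof.* Take a repair. For each inequality comparison in $\nu$ and each node where it holds, choose a witnessing pair of nodes. Join the values of each pair if neither is a constant of $\nu$. This gives a graph on the non-constant values with at most $|\nu|n$ edges, so it has a proper colouring with at most $1+\sqrt{2|\nu|n}$ colours. Merge values of the same colour. Constant tests, equalities and the chosen inequalities are preserved. By induction, every subexpression remains true wherever it was true.

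For optimality, impose $\langle\mathsf{el}\cup\mathsf{el}^-\rangle\vee\chi$ on a ladder of height $t$. It has $O(t^2)$ nodes and needs $t$ values. ∎

### 4.2 Storing numbers in sets

An instance of $K$-CSP consists of an integer $q$ and relations $R_{ij}\subseteq[q]^2$ for $1\le i<j\le K$, where $[q]=\{1,\dots,q\}$. It asks for $y_1,\dots,y_K\in[q]$ with $(y_i,y_j)\in R_{ij}$ for all $i<j$. The next lemma is the standard grouping argument; see [7].

**Lemma 4.** *Assume ETH. For every fixed $K\ge\max(2,2/\gamma)$, $K$-CSP cannot be solved in time $O(q^{\gamma K})$.*

*Proof.* Pad an $N$-vertex graph with isolated vertices and split it into $K$ groups of size $\lceil N/K\rceil$. Each group has $q=3^{\lceil N/K\rceil}$ assignments of three colours. Let $R_{ij}$ contain the pairs that properly colour the union of groups $i$ and $j$. The construction takes time $q^2N^{O(1)}$. An $O(q^{\gamma K})$ algorithm would therefore decide 3-colourability in time $3^{\gamma N}N^{O(1)}$. ∎

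We next define an intermediate problem. A *pool system* has unknown sets $A_1,\dots,A_M$, called *pools*, a size bound $s$, and a nonempty list of *choices*.

- A choice is a finite set of *options*, and an option is a finite set of *demands*.
- A demand $(t,\mathcal C)$ consists of an integer $t\geq1$ and a nonempty family $\mathcal C$ of nonempty subsets of $[M]$. It is *met* if
$$\Big|\bigcap_{C\in\mathcal C}\ \bigcup_{i\in C}A_i\Big|\ge t.$$

The system is *solvable* if there are pools of size at most $s$ for which every choice has an option with all its demands met.

**Lemma 5.** *Fix $m\ge2$ and let $K=2^{m-1}$. Every $K$-CSP instance can be translated into an equivalent pool system with $2m+1$ pools and $O(q^2)$ options and demands, in which $s$ and all thresholds $t$ are $O(q)$.*

*Proof.* Let $s=K(q+1)$. The pools are $U$ and $X_\ell^b$, for $\ell\in[m]$ and $b\in\{0,1\}$. For $\sigma\in\{0,1\}^m$, consider the *cell*
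$$U\cap X_1^{\sigma_1}\cap\dots\cap X_m^{\sigma_m}.$$
List the $2K$ cells as $W_1,W_1',\dots,W_K,W_K'$.

For each $\ell$, include a choice whose only option demands $|X_\ell^0\cup X_\ell^1|\ge2s$. For each $i<j$, include a choice with one option for every $(y,y')\in R_{ij}$. This option demands
$$|W_i|\ge y,\qquad |W_i'|\ge q+1-y,\qquad |W_j|\ge y',\qquad |W_j'|\ge q+1-y'.$$

In any solution, $X_\ell^0$ and $X_\ell^1$ are disjoint, since each has at most $s$ elements. The cells are therefore disjoint subsets of $U$. Every index $i$ occurs in a choice, so $|W_i|+|W_i'|\ge q+1$. Since $|U|\le K(q+1)$, equality holds for every $i$. An option can thus be met only if $y=|W_i|$ and $y'=|W_j|$. Hence the numbers $|W_i|$ solve the CSP.

Conversely, given a solution $y_1,\dots,y_K$, take disjoint sets $W_i,W_i'$ of sizes $y_i$ and $q+1-y_i$. Let $U$ be their union. Let $X_\ell^b$ be the union of those whose index $\sigma$ has $\sigma_\ell=b$, padded to size $s$ with elements used nowhere else. These pools solve the system. ∎

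### 4.3 Naming many sets with few nodes

Fix a set $Z$ of $k\geq8$ nodes. A *name* is a rooted tree with some edges into $Z$. Different copies of names share only nodes of $Z$.

A *$0$-name* is a single node with one $\mathsf a_i$-edge into $Z$ for each $i\in[w]$. There are $M_0=k^w$ of them.

Given the $M_g$ different $g$-names, put $r=\lfloor M_g/2\rfloor$ and select $2r$ distinct ones $N_{j,b}$, for $j\in[r]$ and $b\in\{0,1\}$. Each $\sigma\in\{0,1\}^r$ defines a *$(g+1)$-name*. For every $j$, its root has a $\mathsf{yes}$-edge to a fresh copy of $N_{j,\sigma_j}$ and a $\mathsf{no}$-edge to a fresh copy of $N_{j,1-\sigma_j}$. Define
$$\mathit{eq}_0=\bigcap_{i=1}^w(\mathsf a_i.\mathsf a_i^-),\qquad \mathit{eq}_{g+1}=\overline{\mathsf{yes}.\mathit{eq}_g.\mathsf{no}^-}.$$
The expression $\mathit{eq}_g$ has level $(g,w)$ and does not depend on $k$.

**Lemma 6.** *We have $M_g\ge4\exp_g(\lfloor k^w/4\rfloor)$. Let $x$ and $y$ be roots of copies of $g$-names, in a graph where the tree nodes of these copies have no further outgoing edges. Then $y\in\mathit{eq}_g(x)$ if and only if the two names are the same.*

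*Proof.* The bound holds for $g=0$. If $M_g\ge4u$ for an integer $u\ge2$, then $M_{g+1}\ge2^{2u}\ge4\cdot2^u$.

Two $0$-names are related by $\mathit{eq}_0$ exactly when their $\mathsf a_i$-successors agree for all $i$. Now let $x$ and $y$ be roots of the $(g+1)$-names $\sigma$ and $\tau$. By induction, they are related by $\mathsf{yes}.\mathit{eq}_g.\mathsf{no}^-$ exactly when a $\mathsf{yes}$-child of $x$ and a $\mathsf{no}$-child of $y$ carry the same name. This means that $\sigma_j=1-\tau_j$ for some $j$, that is, $\sigma\ne\tau$. ∎

### 4.4 The reduction

Take a pool system with at most $M_h$ pools, and give the pools distinct $h$-names. We build a data-graph $G$ from $Z$ and the following tree.

1. For each pool $A_i$, the root has a $\mathsf{pool}$-child $b_i$. This node has $s$ $\mathsf{el}$-children, and a $\mathsf{name}$-edge to a copy of the name of $A_i$.
2. For each choice, the root has an $\mathsf{or}$-child. This node has an $\mathsf{opt}$-child for each option of the choice.
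3. For each demand $(t,\mathcal C)$ of an option, the option's node has a $\mathsf{dem}$-child, which is the head of a ladder of height $t$.
4. Each $\mathsf{el}$-child of that head has an $\mathsf{ask}$-child for every $C\in\mathcal C$. For every $i\in C$, this child has a $\mathsf{name}$-edge to a fresh copy of the name of $A_i$.

Unused nodes of $Z$ are discarded, and the observed values are arbitrary. The graph is a DAG, and deleting $Z$ leaves a tree.

Let $\mathit{link}=\mathsf{name}.\mathit{eq}_h.\mathsf{name}^-.\mathsf{el}$. Only roots of $h$-names have incoming $\mathsf{name}$-edges. Among their parents, only the nodes $b_i$ have $\mathsf{el}$-children. By Lemma 6, an $\mathsf{ask}$-child $x$ created for $C$ therefore satisfies
$$\mathit{link}(x)=\bigcup_{i\in C}\mathsf{el}(b_i).\tag{1}$$

We use a single constant $\bot$ to switch options off. Define
$$
\begin{aligned}
\mathit{up}&=\mathsf{pool}^-\cup\mathsf{or}^-\cup\mathsf{dem}^-\cup\mathsf{el}^-\cup\mathsf{nx}^-\cup\mathsf{cp}^-\cup\mathsf{ask}^-,\\
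\mathit{free}&=\mathsf{opt}^-\cup\mathsf{name}^-\cup\mathsf{yes}^-\cup\mathsf{no}^-\cup\mathsf a_1^-\cup\dots\cup\mathsf a_w^-,\\
\psi&=\langle\mathsf{or}\cup\mathsf{pool}^-\cup\mathsf{dem}^-\cup\mathsf{el}^-\rangle\vee\langle\mathsf{opt}.[\bot^{\ne}]\rangle\vee\chi\vee\langle\mathsf{ask}^-=\mathit{link}\rangle,\\
\varphi_{h,w}&=\langle\mathit{free}\rangle\vee\big(\bot^=\wedge\langle\mathit{up}.[\bot^=]\rangle\big)\vee\big(\bot^{\ne}\wedge\psi\big).
\end{aligned}
$$
The first disjunct of $\psi$ holds exactly at the root, the nodes $b_i$, the ladder heads and the $\mathsf{el}$-children. The second can hold only at $\mathsf{or}$-children, the third only at $\mathsf{nx}$-children and $\mathsf{cp}$-children, and the fourth only at $\mathsf{ask}$-children.

**Lemma 7.** *The graph $G$ has a repair for $\varphi_{h,w}$ under global semantics if and only if the pool system is solvable.*

*Proof.* Let $D$ be a repair, and call a node *live* if its value is not $\bot$. The root has no incoming edge, so it is live. Any node with an $\mathit{up}$-step to a live parent must itself be live and satisfy $\psi$. In particular, every $\mathsf{or}$-child has a live $\mathsf{opt}$-child. Below such a child, all ladder nodes and $\mathsf{ask}$-children are live and satisfy $\psi$.

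Put $A_i=D(\mathsf{el}(b_i))$, so that $|A_i|\le s$. Consider a demand $(t,\mathcal C)$ of a live option. By Lemma 2, the $\mathsf{el}$-children of its ladder carry $t$ distinct values. By (1), each of these values lies in $\bigcup_{i\in C}A_i$ for every $C\in\mathcal C$. The demand is therefore met.

Conversely, take a solution of the system. Demands are preserved by enlarging pools and by renaming elements, so we may assume that each pool consists of exactly $s$ values from $\Sigma_n\setminus\{\bot\}$. Write $A_i$ on the $\mathsf{el}$-children of $b_i$. In each choice, select an option whose demands are met. Assign $\bot$ to every other option node and to all its descendants in the tree. Each of these nodes satisfies one of the first two disjuncts of $\varphi_{h,w}$.

For each demand of a selected option, place $t$ distinct witnessing values on the $\mathsf{el}$-children of its ladder, and extend them by Lemma 2. Give all remaining nodes any value other than $\bot$. Every live node now satisfies $\langle\mathit{free}\rangle$ or $\psi$. ∎

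*Proof of Theorem 1.* Fix $k\ge8$ and put $u=\exp_h(\lfloor k^w/4\rfloor)$, so that $e=2^u$. Let $m=2u-1$ and $K=2^{m-1}=e^2/4$. By Lemma 6, there are at least $2m+1$ different $h$-names.

Lemmas 5 and 7 reduce $K$-CSP to the first problem. For fixed $k$, names have constant size, and there are $O(q^2)$ ladders with $O(q^2)$ nodes each. Thus $n=O(q^4)$, and the graph can be written down in time $O(q^5)$. An $O(n^e)$ algorithm would solve $K$-CSP in time $O(q^{4e})$. Once $e\ge16/\gamma$, we have $\gamma K\geq4e$, which contradicts Lemma 4.

For the second problem, we first bound the pathwidth. The subtree rooted at the node $p_1$ of a ladder is a caterpillar, so it has pathwidth at most one. All tree nodes outside these caterpillars have depth at most $h+6$. The pathwidth of a rooted tree exceeds the largest pathwidth of its child subtrees by at most one. Hence our tree has pathwidth at most $h+7$, and $G$ has pathwidth at most $k+h+7$.

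Take such a path decomposition that introduces the nodes one at a time, in the order $v_1,\dots,v_n$. Add a $\mathsf{succ}$-edge from each $v_i$ to $v_{i+1}$, and a $\mathsf{last}$-loop at $v_n$. Keeping $v_i$ in the bags until $v_{i+1}$ appears increases the width by at most one. The new edges do not affect $\varphi_{h,w}$. Therefore
$$\varphi^o_{h,w}=\big\langle([\varphi_{h,w}].\mathsf{succ})^*.[\varphi_{h,w}].\mathsf{last}\big\rangle$$
holds at $v_1$ exactly when $\varphi_{h,w}$ holds everywhere.

In both expressions, intersection and complement occur only inside $\mathit{eq}_h$. This gives the stated levels and syntactic properties. ∎

## 5 Isomorphic repair on bounded treewidth

**Theorem 8.** *Let $\nu$ be a fixed node expression of level at most $(h,w)$. There are a constant $C$ and a computable function $f$ such that, under either semantics, Isomorphic-repair$(\nu)$ can be solved in time*
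$$f(k)\,n^{\exp_{h+1}(Ck^w)}$$
*on data-graphs of treewidth at most $k$, for all $k\ge1$. If $\nu$ has no subexpression $\langle\alpha=\beta\rangle$, the time is $f(k)\,n^{O(1)}$.*

We show that only a few sets of values matter across each separator. Up to renaming values, these sets are described by the sizes of the cells of their Venn diagram.

Assume $n\ge2$. Expand wildcards and bounded repetitions into unions and compositions, and replace $c^{\ne}$ by $\neg c^=$. This does not raise the level. Let $P$ consist of the constants of $\nu$ and $n$ further values. An injective renaming that fixes the constants preserves truth, so it suffices to consider assignments $D:V\to P$.

### 5.1 Separating navigation from data

The *data atoms* of $\nu$ are its constant tests and comparisons. A *marking* declares, for each data atom, the set of nodes where it is true. Under a marking, every subexpression can be evaluated without consulting any value.

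A marking *agrees* with $D$ if all its declarations are correct for $D$ when the sets $\alpha(x)$ and $\beta(x)$ in each comparison are evaluated under the marking. By induction on subexpressions, exactly one marking agrees with $D$, namely the one given by the true semantics. So we seek a marking that makes $\nu$ true at the required nodes and agrees with some assignment.

### 5.2 The sets that cross a separator

Compute a tree decomposition $(T,(B_s)_s)$ of width at most $k$, in time linear in $n$ for fixed $k$ [4]. For each $x\in V$, attach a leaf with bag $\{x\}$ to some bag containing $x$. The bag of any other leaf is now contained in its neighbour's bag, so we repeatedly delete such leaves. By duplicating bags, we obtain a tree with $O(n)$ nodes, maximum degree three, and a root of degree two. We identify its leaves with $V$.

For adjacent $s,t\in T$, let $S_{st}\subseteq V$ be the set of leaves on the side of $s$. Let $Z_{st}=B_s\cap B_t$. Since the bags containing any given node form a subtree, we have:

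- **(A)** Every edge of $G$ between $S_{st}$ and $V\setminus S_{st}$ has an endpoint in $Z_{st}$.
- **(B)** If $u\ne t$ is a neighbour of $s$, then $Z_{st}\cap S_{us}\subseteq Z_{us}$.

Fix a marking and write $S=S_{st}$. For each path subexpression $\alpha$, define a list $F(\alpha)=F_{st}(\alpha)$ of subsets of $S$ as follows.

| Expression | Members of its list |
|---|---|
| $\epsilon$, $[\varphi]$ | none |
| $a$ (likewise $a^-$) | $\{z\}\cap S$ and $a(z)\cap S$ for $z\in Z_{st}$, padded with empty sets to length $2(k+1)$ |
| $\alpha\cup\beta$ | the members of $F(\alpha)$ and of $F(\beta)$ |
| $\alpha\cap\beta$ | $X\cap Y$ for $X\in F(\alpha)$ and $Y\in F(\beta)$ |
| $\alpha.\beta$ | $\beta(X)\cap S$ for $X\in F(\alpha)$, and the members of $F(\beta)$ |
| $\alpha^*$ | $\alpha^*(X)\cap S$ for $X\in F(\alpha)$ |
| $\overline\alpha$ | $S\setminus\bigcup\mathcal X$ for every sublist $\mathcal X$ of $F(\alpha)$ |

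Repetitions are kept, so the length of a list depends only on the expression and on $k$. A set is *spanned* by a list if it is a union of members of that list, possibly the empty union.

**Lemma 9.**

1. *If $Y\cap S_{st}=\emptyset$, then $\alpha(Y)\cap S_{st}$ is spanned by $F_{st}(\alpha)$.*
2. *If $u\ne t$ is a neighbour of $s$ and $X\in F_{st}(\alpha)$, then $X\cap S_{us}$ is spanned by $F_{us}(\alpha)$.*
3. *If $\alpha$ has level at most $(h,w)$, then $F_{st}(\alpha)$ has length at most $\exp_h(C_\alpha k^w)$, for a constant $C_\alpha$.*

The proof is a structural induction, given in the Appendix.

A *compared path* is an occurrence of a path expression as one side of a comparison in $\nu$. The *wiring* of a marking is the labelling of $T$ that records the following for each compared path $\alpha$.

- At an inner node $s$, for each neighbour $t$ and each $X\in F_{st}(\alpha)$, it records which members of the lists $F_{us}(\alpha)$, $u\ne t$, are contained in $X$. By Lemma 9(2), their union is $X$.
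- At a leaf $x$ with neighbour $t$, it records which members of $F_{xt}(\alpha)$ equal $\{x\}$; the others are empty. It also records whether $x\in\alpha(x)$, and which members of $F_{tx}(\alpha)$ are contained in $\alpha(x)$. By Lemma 9(1), their union is $\alpha(x)\setminus\{x\}$.

Each leaf also records the data atoms declared true there. Members are referred to by their positions in the lists, and neighbours as parent, left child or right child. The alphabet of labels thus depends only on $k$ and $\nu$.

Encode $G$ on $T$ in the usual way. Each tree node carries a numbering of its bag, the labelled edges inside the bag, and the correspondence with its parent's bag. The origin, if there is one, is flagged.

**Lemma 10.** *From $k$ and $\nu$ one can compute a finite bottom-up tree automaton with the following property. Given this encoding and a labelling of $T$, it accepts exactly when the labelling is the wiring of a marking that makes $\nu$ true at the required nodes.*

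*Proof.* The edge relations of $G$, the sets $S_{st}$ and the numbered elements of $Z_{st}$ are MSO-definable in the encoded tree. The marking can be read from the leaves. MSO is closed under all our path operations, including transitive closure. Hence each subexpression under the marking is MSO-definable, and so is the member at each position of $F_{st}(\alpha)$, with $s$ and $t$ as parameters.

Correctness of a label is a finite Boolean combination of inclusion and membership tests on these sets. The whole property is therefore expressed by an MSO sentence. Every MSO sentence over finite labelled binary trees translates effectively into a tree automaton [19]. ∎

### 5.3 Choosing the values

For a side of an equality comparison, put $\operatorname{cl}(A)=A$ for all $A\subseteq P$. For a side of an inequality comparison, put $\operatorname{cl}(A)=A$ if $|A|\le1$, and $\operatorname{cl}(A)=P$ otherwise. In both cases,
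$$\operatorname{cl}\Big(\bigcup_i A_i\Big)=\operatorname{cl}\Big(\bigcup_i\operatorname{cl}(A_i)\Big).\tag{2}$$
Moreover, the truth of a comparison at $x$ is unchanged if $D(\alpha(x))$ and $D(\beta(x))$ are replaced by their images under $\operatorname{cl}$.

To each edge $st$ of $T$ we attach an unknown tuple of subsets of $P$. For every compared path $\alpha$, the tuple has one coordinate per position of $F_{st}(\alpha)$, called *outgoing* at $s$. It also has one per position of $F_{ts}(\alpha)$, called *incoming* at $s$. These coordinates must be fixed by the relevant map $\operatorname{cl}$. Finally, there is one coordinate per constant of $\nu$, and these must be distinct singletons.

The wiring imposes the following *local conditions*.

- At an inner node, the constant coordinates coincide on all incident edges. Each outgoing coordinate equals $\operatorname{cl}$ of the union of the incoming coordinates recorded for it.
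- At a leaf $x$, there is a value $d\in P$ such that each outgoing coordinate is $\{d\}$ or $\emptyset$, as recorded, and the declarations at $x$ are correct under the following reading. The value of $x$ is $d$, and each constant is the element of its coordinate. The set of values on $\alpha(x)$ is the union of the recorded incoming coordinates, together with $d$ if $x\in\alpha(x)$.

**Lemma 11.** *A marking agrees with some $D:V\to P$ if and only if the local conditions of its wiring have a solution.*

*Proof.* Given $D$, set the coordinate of each list member $X$ to $\operatorname{cl}(D(X))$, and the coordinate of each constant $c$ to $\{c\}$. The conditions follow from the definition of the wiring and from (2).

Conversely, take a solution. The conditions are invariant under permutations of $P$, so we may assume that the coordinate of each constant $c$ is $\{c\}$. Let $D(x)$ be the value chosen at the leaf $x$. We claim that the coordinate of every $X\in F_{st}(\alpha)$ is $\operatorname{cl}(D(X))$. This is immediate if $s$ is a leaf. Otherwise it follows from (2), by induction on the number of tree nodes on the side of $s$. The leaf conditions now say that the marking agrees with $D$. ∎

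*Proof of Theorem 8.* By Lemmas 10 and 11, we must find an accepted labelling whose local conditions are solvable. We consider tuples up to permutations of $P$.

For each non-root node $s$, we compute a table of pairs consisting of an automaton state and an orbit of tuples. A pair is included if the subtree at $s$ has a labelling that leads to that state, and a solution of its local conditions whose tuple on the parent edge lies in that orbit. Permuting this solution realizes *every* tuple in the orbit. Solutions for different children can therefore be permuted independently to fit any joint tuple with the right projections.

To process $s$, enumerate its label, the states of its children, and a representative of each orbit of joint tuples on its at most three incident edges. At a leaf, also enumerate $d$. Test the local condition and look up the projections in the children's tables. At the root, check whether an accepting state is obtained.

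It remains to count orbits. Two tuples lie in the same orbit exactly when corresponding cells of their Venn diagrams have equal sizes. Let $p$ be the number of coordinates in a joint tuple that belong to equality comparisons. Their diagram has at most $(|P|+1)^{2^p}$ possible size vectors. Every other coordinate is $\emptyset$, $P$ or a singleton. For these it suffices to specify which case occurs, which singletons coincide, and in which of the $2^p$ cells each singleton lies. The number of such specifications depends only on $k$ and $\nu$.

A representative can be built directly from this description, so the total time is $f(k)\,n^{O(2^p)}$. Lemma 9(3) gives $p\le\exp_h(O(k^w))$, which proves the first bound. Without equality comparisons we have $p=0$, which proves the second. ∎

Deleting $k$ nodes lowers treewidth by at most $k$, and treewidth is at most pathwidth. Theorems 1 and 8 therefore match.

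**Corollary 12.** *Fix either semantics. Let $d_\nu(k)$ be the infimum of all $d$ such that Isomorphic-repair$(\nu)$ can be solved in time $O(n^d)$ on data-graphs of treewidth at most $k$. Every $\nu$ of level $(h,w)$ has $d_\nu(k)\le\exp_{h+1}(O(k^w))$. Under ETH, some $\nu$ of level $(h,w)$ has $d_\nu(k)=\exp_{h+1}(\Theta(k^w))$.*

## 6 Repairing and cleaning data-trees

Theorem 8 makes repair polynomial on trees for each fixed expression. The degree cannot be chosen independently of the expression.

**Corollary 13.** *Assume ETH, and consider global semantics on trees.*

1. *For every $d$, there is a positive star-free expression whose repair problem has no $O(n^d)$ algorithm.*
2. *Over one fixed alphabet, for all sufficiently large $h$, there is an expression of size $O(h)$ whose repair problem has no $O(n^{\exp_{h+1}(2)})$ algorithm.*

*Proof.* Take $w=1$ in Section 4, and replace $Z$ by $k$ edge labels $\mathsf z_1,\dots,\mathsf z_k$. The $i$-th $0$-name is now a node with one fresh $\mathsf z_i$-child, so $G$ is a tree. Add the inverses of these labels to $\mathit{free}$. The expression
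$$\tau=\Big(\bigcup_{a\in\Sigma_e}a^-\Big)^{0,h+6}.\Big(\bigcup_{a\in\Sigma_e}a\Big)^{0,h+6}$$
relates any two nodes of depth at most $h+6$, and in particular any two roots of $0$-names. Hence Lemma 6 holds in $G$ with
$$\mathit{eq}_0=\bigcup_{i=1}^k[\langle\mathsf z_i\rangle].\tau.[\langle\mathsf z_i\rangle].$$
The proof of Theorem 1 excludes time $O(n^e)$ whenever $k\ge8$ and $e=\exp_{h+1}(\lfloor k/4\rfloor)\ge16/\gamma$. For the first claim, take $h=0$ and $k$ large. For the second, take $k=8$, and note that each step from $\mathit{eq}_g$ to $\mathit{eq}_{g+1}$ adds a constant number of symbols. ∎

The cleaning problem of [1] with local costs asks for a cheapest repair. The observed values then break the symmetry used in Section 5, and tractability is lost even for unit costs.

**Theorem 14.** *There is a fixed positive expression of level $(0,1)$ for which the following problem is NP-hard under origin semantics: given a data-tree and an integer $b$, decide whether some repair changes at most $b$ values.*

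*Proof.* We reduce from Vertex Cover [11]. Let $(H,b)$ be an instance with $b\le|V(H)|$, and regard the vertices of $H$ as data values. The origin has $b$ $\mathsf{cov}$-children. It also starts a path of $\mathsf{nx}$-edges, with $b+1$ further nodes for each edge $uv$ of $H$. Each of these nodes has two $\mathsf{el}$-children, with values $u$ and $v$. The last node of the path has an $\mathsf{end}$-child. All other values are arbitrary. Take
$$\nu=\big\langle\big(\mathsf{nx}.[\langle\mathsf{el}=(\mathsf{nx}^-)^*.\mathsf{cov}\rangle]\big)^*.\mathsf{end}\big\rangle.$$
This says that every pair of $\mathsf{el}$-siblings shares a value with the $\mathsf{cov}$-children.

Writing a vertex cover of size at most $b$ on the $\mathsf{cov}$-children gives a repair with at most $b$ changes. Conversely, a repair with at most $b$ changes leaves at least one pair intact for each edge of $H$. The vertices appearing on the $\mathsf{cov}$-children then form a cover. ∎

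## 7 Conclusions and future work

Bounded treewidth makes Isomorphic-repair polynomial for every fixed Reg-GXPath expression. Under ETH, we determined how the degree grows in the worst case at each level of the language. Equality comparisons make it exponential in the treewidth. Intersections raise the power of the treewidth in that exponential, and each nested complement adds another exponential. Positivity and acyclicity do not prevent the first two effects.

Our bounds are tight for each level, but an individual expression may be much easier than its level indicates. We do not know whether one can decide which expressions have a fixed-parameter tractable repair problem. Our reduction also relies on ladders of unbounded height, so it leaves open the complexity of positive expressions when the parameter is treedepth.

## Appendix

*Proof of Lemma 9.* Each part is proved by induction on the path expression.

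**Part 1.** Write $S=S_{st}$ and $F=F_{st}$. Images commute with unions, so it suffices to treat $Y=\{x\}$ with $x\notin S$.

- For $\epsilon$ and $[\varphi]$, the set in question is empty.
- For a label $a$, the set $a(x)\cap S$ is listed if $x\in Z_{st}$. Otherwise it is contained in $Z_{st}$ by (A), so it is a union of listed singletons. The same argument applies to $a^-$.
- Union is immediate, and intersection follows by distributivity.
- For complement, $\overline\alpha(x)\cap S=S\setminus(\alpha(x)\cap S)$. This set is listed because $F(\alpha)$ spans $\alpha(x)\cap S$.
- For composition,
$$(\alpha.\beta)(x)\cap S=\big(\beta(\alpha(x)\cap S)\cap S\big)\cup\big(\beta(\alpha(x)\setminus S)\cap S\big).$$
By the hypothesis for $\alpha$, the first term is a union of sets $\beta(X)\cap S$ with $X\in F(\alpha)$. By the hypothesis for $\beta$, the second is spanned by $F(\beta)$.
- For the star, let $Y'=\alpha^*(x)\setminus S$. Every sequence of $\alpha$-steps from $x$ to a node of $S$ has a last node outside $S$. Hence
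$$\alpha^*(x)\cap S=\alpha^*\big(\alpha(Y')\cap S\big)\cap S.$$
Since $F(\alpha)$ spans $\alpha(Y')\cap S$, the list $F(\alpha^*)$ spans the right-hand side.

**Part 2.** Write $S'=S_{us}\subseteq S$ and $F'=F_{us}$.

- The lists for $\epsilon$ and $[\varphi]$ are empty, and padding sets are empty unions.
- For a label $a$, let $z\in Z_{st}$. If $z\in S'$, then $z\in Z_{us}$ by (B), so both $\{z\}\cap S'$ and $a(z)\cap S'$ belong to $F'(a)$. If $z\notin S'$, the first set is empty and the second is spanned by Part 1. The same argument applies to $a^-$.
- Union and intersection follow as in Part 1.
- For complement, $(S\setminus\bigcup\mathcal X)\cap S'=S'\setminus\bigcup_{X\in\mathcal X}(X\cap S')$. By induction, $F'(\alpha)$ spans the subtracted set, so the difference belongs to $F'(\overline\alpha)$.
- For composition, the members of $F(\beta)$ are covered by induction. For $X\in F(\alpha)$,
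$$\beta(X)\cap S'=\big(\beta(X\cap S')\cap S'\big)\cup\big(\beta(X\setminus S')\cap S'\big).$$
The list $F'(\alpha.\beta)$ spans the first term by the hypothesis for $\alpha$, and the second by Part 1 for $\beta$.
- For the star, use the same identity with $\alpha^*$ in place of $\beta$. The list $F'(\alpha^*)$ spans the first term by the hypothesis for $\alpha$, and the second by Part 1 for $\alpha^*$.

**Part 3.** Atomic lists have length at most $2(k+1)\le4k$. Lengths add under union and composition, multiply under intersection, and are unchanged by the star. Complement turns a length $r$ into $2^r$.

For $h=0$, a product of bounds $O(k^w)$ and $O(k^{w'})$ is $O(k^{w+w'})$. For $h\ge1$, bounds of the form $\exp_h(Ck^w)$ are closed under sums and products, after increasing $C$. In every case, the bound for a level dominates those for lower levels, again after increasing $C$. These are exactly the rules that define the level. ∎
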